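# SPECTRAL DENSITY ESTIMATION FROM TWO ROWS OF A NON-GAUSSIAN LINEAR RANDOM FIELD

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonparametric spectral theory for lattice data requires every side of the sampling rectangle to grow. This paper studies how far that requirement can be relaxed for linear fields with i.i.d. innovations and finite fourth moment. If the innovations are not Gaussian and the summable filter satisfies a generic condition, the spectral density can be estimated uniformly consistently when one side grows and all the others have length two. Almost all lags then never occur in the sample. The result fails for sides of length one, for Gaussian innovations, and for unrestricted filters. In the plane, I also find the minimax rate for two rows, over a class of exponentially decaying, incoherent filters. When the innovations have $2p$ bounded moments and their cumulant of even order $p\ge4$ is bounded away from zero, the rate is $n^{-1/(2p)}$ up to logarithmic factors.

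*Keywords:* Spatial data, spectral density, edge effect, non-Gaussian linear field, minimax lower bound.

*AMS subject classifications:* Primary 62M30; secondary 62M15, 62G20.

## 1. INTRODUCTION

Many spatial samples are long and narrow, as with transects or a few adjacent scan lines. The edge effect is then extreme, because beyond the width of the sample there are no pairs of observations from which to compute a covariance. This paper asks whether the spectral density can still be estimated nonparametrically, and how fast.

Consider a real field on $\mathbb Z^d$, $d\ge2$, satisfying the following assumption.

**B.1.** *$X_t=\mu+\sum_j\beta_j\varepsilon_{t-j}$, where $0<\|\beta\|_1<\infty$ and the $\varepsilon_j$ are i.i.d. with mean zero, variance one and finite fourth moment.*

The field has covariances $\gamma_l=\sum_j\beta_j\beta_{j+l}$ and spectral density
$$f(\lambda)=f_\beta(\lambda)=(2\pi)^{-d}\Big|\sum_j\beta_je^{-ij\cdot\lambda}\Big|^2 .$$
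It is observed on a rectangle $N$ with sides $n_1,\dots,n_d$ and $n$ points.

Guyon (1982) and Dahlhaus and Künsch (1987) reduced the edge bias of the periodogram by using unbiased covariances and tapers, respectively; see also Robinson (2007). Vidal-Sanz (2009) smoothed the truncated periodogram of Robinson and Vidal-Sanz (2006), with a data-driven smoothing matrix. His Theorem 1 gives uniform consistency for the model B.1, under further conditions on the covariances and the kernel, when
$$n_i>cn^{\xi},\qquad i=1,\dots,d,\tag{1}$$
for some $c,\xi>0$. Later nonparametric work, such as Gupta (2018) and Ng and Yau (2020), also lets all sides grow. For lag window estimators this is unavoidable. They have no Fourier coefficient at a lag $l$ with $|l_2|\ge n_2$, so their uniform error is at least $(2\pi)^{-d}|\gamma_l|$.

However, B.1 says more than second order stationarity. Non-Gaussianity is known to identify the phase of the filter from the law of the whole process (Lii and Rosenblatt, 1982; Cheng, 1992; Rosenblatt, 2000). In that problem $f$ is already given by the covariances. Here non-Gaussianity is used to recover $f$ itself. For generic filters, (1) can be replaced by
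$$n_1\to\infty,\qquad n_2=\dots=n_d=2,$$
and two cannot be replaced by one. The price is a slower rate. On the planar class of Section 4, a square sample gives the rate $n^{-1/2}$. With a fourth cumulant bounded away from zero, two rows give $n^{-1/8}$, and no estimator does better. Both rates are up to logarithms. I know of no earlier nonparametric consistency theorem or minimax rate for $f$ in this sampling scheme.

A strip is a mixture of infinitely many independent sources seen through a few channels, so the closest methods belong to overcomplete independent component analysis. For finitely many sources, identification goes back to Kagan, Linnik and Rao (1973, Ch. 10); see also Wang and Seigal (2024). Anandkumar, Ge and Janzamin (2015) estimate incoherent components from moment tensors, and Xiao et al. (2026) study identifiable mixtures that are hard to estimate. In the present problem the components are infinitely many, their sizes tend to zero, and they must be put in the right spatial order. The ordering uses overlaps, as in sequencing by hybridization (Pevzner, 1989).

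Section 2 defines an estimator. Section 3 states its consistency and the limits of that result. Section 4 gives the minimax rate. All proofs are in the Appendix.

## 2. ESTIMATION ON A STRIP

Fix a width $w$ and let
$$\Sigma=\mathbb Z\times\{0,\dots,w-1\}^{d-1},\qquad N=\{t\in\Sigma:1\le t_1\le n_1\},\qquad n_1\to\infty .$$
Write $e_1,\dots,e_d$ for the coordinate vectors.

### 2.1. Rows and patches

The *rows* of the filter are the sequences $\beta^r=(\beta_{(t,r)})_{t\in\mathbb Z}$, $r\in\mathbb Z^{d-1}$. Its *patches* are the arrays $v_j(\beta)=(\beta_{t+j})_{t\in\Sigma}$, $j\in\mathbb Z^d$. Thus
$$(X_t-\mu)_{t\in\Sigma}=\sum_jv_j(\beta)\,\varepsilon_{-j}.$$
Every row, however distant, enters this sum. The covariances on $\Sigma$ reveal only $\sum_jv_j\otimes v_j$, but a non-Gaussian law reveals the direction of each patch. When $w\ge2$, neighbouring patches overlap, and the filter can be assembled if the overlaps are distinguishable. Put $\Sigma_i=\{t\in\Sigma:t+e_i\in\Sigma\}$.

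**B.2.** *(i) The set $\{r:\beta^r\neq0\}$ is connected in the nearest neighbour graph of $\mathbb Z^{d-1}$. (ii) For each $i=2,\dots,d$, the nonzero restrictions $v_j(\beta)|_{\Sigma_i}$ with different indices $j$ are not proportional.*

A nonzero summable sequence is not proportional to a nontrivial translate of itself. Hence (ii) holds for every $w\ge2$ if no nonzero row is proportional to a translate of another row. In particular, B.2 holds on a dense $G_\delta$ subset of $\ell^1(\mathbb Z^d)$. It also holds almost surely for a summable filter with independent, continuously distributed coefficients.

It covers familiar planar autoregressions too (Whittle, 1954). For $X_t=aX_{t-e_1}+bX_{t-e_2}+\varepsilon_t$, with $ab\ne0$ and $|a|+|b|<1$, row $r\ge0$ has generating function $b^r(1-az)^{-r-1}$, so $w=2$ suffices. For the symmetric nearest neighbour autoregression, row $r$ has Fourier transform $A(\lambda_1)B(\lambda_1)^{|r|}$ with $|B|$ nonconstant, so $w=3$ suffices.

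### 2.2. A minimum norm estimator

Choose increasing finite sets $U_n$ that exhaust the finitely supported rational arrays on $\Sigma$. Require that $U_n$ has at most $\log n$ elements, each with $\|u\|_1\le\log n$ and support in $|t_1|\le\log n$. Let $\widehat\phi(u)$ be the average of $\exp(i\sum_tu_tX_{t+se_1})$ over the integers $\log n<s\le n_1-\log n$.

Consider any field $Y$ satisfying B.1, with its own mean, filter $b$ and innovation law. Call it *accepted* if
$$\max_{u\in U_n}\Big|\widehat\phi(u)-E\exp\Big(i\sum_tu_tY_t\Big)\Big|<n^{-1/4},\qquad EY_0^4<\frac2n\sum_{t\in N}X_t^4 .\tag{2}$$
Let $\widehat b$ be the filter of an accepted field whose $\ell^1$ norm is within $1/n$ of the infimum, or zero if no field is accepted. Define $\widehat f=f_{\widehat b}$. The inequalities are strict, so the search can be confined to a countable dense set of models, which makes the choice measurable.

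Minimizing a norm over a confidence set is an idea found in Donoho (1988). The estimator needs no knowledge of the innovation law or of the decay of $\beta$. I make no claim of computational efficiency, here or in Section 4.

## 3. MAIN RESULTS

**Theorem 1** *Let $w\ge2$ be fixed. Assume B.1 and B.2, and that $\varepsilon_0$ is not Gaussian. Then*
$$\inf_{a\in\mathbb Z^d,\ \pm}\|\widehat b_{\cdot+a}\mp\beta\|_1\to_p0,\qquad\text{and hence}\qquad\|\widehat f-f\|_\infty\to_p0 .$$

The next theorem shows that none of the conditions $w\ge2$, non-Gaussianity and B.2 can be deleted. In each case, two fields with different spectral densities have the same law on $\Sigma$, so no estimator is consistent for both.

**Theorem 2**

1. *Let $w=1$. Take any field satisfying B.1 whose spectral density is not a function of $\lambda_1$ alone. Its rows can be translated so that the spectral density changes and the law on $\Sigma$ does not.*
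2. *For every $w\ge2$, there are two filters satisfying B.2 with spectral densities $(2\pi)^{-d}$ and $(2\pi)^{-d}(1+\cos w\lambda_2)$. With Gaussian innovations they give the same law on $\Sigma$.*
3. *For every $w$, there are two filters with different spectral densities that give the same law on $\Sigma$ for every innovation law.*

Both fields in part 2 are uncorrelated on the strip, whatever the innovation law. Yet for every non-Gaussian law allowed by B.1, Theorem 1 recovers both spectra. In particular, it detects the correlation $1/2$ at the unobserved lag $we_2$.

## 4. THE MINIMAX RATE FOR TWO ROWS

Let $d=w=2$. A rate requires a quantitative form of B.2. Fix an even $p\ge4$, $\alpha>0$ and $K\ge1$, and put
$$\rho_r=e^{-\alpha|r|},\qquad \ell_r=K(1+|r|)^K,\qquad k=\frac{p+1}2,\qquad\eta=(2p)^{-14}.$$
Let $\mathcal B$ be the set of filters satisfying the next two assumptions.

**B.3.** *For all $t,r$, $\ K^{-1}\rho_r\le\|\beta^r\|_2\le K\rho_r$ and $|\beta_{(t,r)}|\le K\rho_re^{-|t|/\ell_r}$.*

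**B.4.** *(i) $|\langle\beta^r,\beta^s_{\cdot+u}\rangle|\le\frac12\|\beta^r\|_2\|\beta^s\|_2$ whenever $(s,u)\ne(r,0)$. (ii) The normalized patches $x_j=v_j/\|v_j\|_2$ satisfy*
$$\sum_j|\langle u,x_j\rangle|^k\le1+\eta\qquad\text{for every unit vector }u.\tag{3}$$

Condition (3), taken in $\ell^2(\Sigma)$, is an incoherence condition. It is much stronger than B.2. Lemma 5 shows that it holds with high probability for filters with long rows of random signs.

Let $\mathcal E$ be the set of innovation laws with mean zero, variance one, $E\varepsilon_0^{2p}\le K$, and $p$-th cumulant satisfying $|\kappa_p|\ge1/K$. For $p=4$ this asks for eight moments, as does Theorem 3 of Vidal-Sanz (2009).

The $p$-th order cumulants on the strip are
$$\mathcal C_{\kappa,\beta}(t^1,\dots,t^p)=\kappa\sum_j\prod_{i=1}^p\beta_{t^i+j},\qquad\kappa=\kappa_p,\quad t^i\in\Sigma .$$
They are invariant under a common horizontal shift. For such arrays, let $\|\cdot\|_*$ be the sum of absolute values over the tuples with $t^1\in\{(0,0),(0,1)\}$.

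Put $L=(\log n)^{2K+3}$. If all the $t^i$ lie within horizontal distance $2L$ of $t^1$, let $\widehat{\mathcal C}(t^1,\dots,t^p)$ be the joint cumulant of the empirical distribution of the observed vectors $(X_{t^i+se_1})_{i\le p}$, $s\in\mathbb Z$. Otherwise set it to zero. With $\widehat\gamma_0$ the sample variance, let $(\widetilde\kappa,\widetilde b)$ minimize
$$\|\widehat{\mathcal C}-\mathcal C_{\kappa,b}\|_*+\big|\widehat\gamma_0-\|b\|_2^2\big|\tag{4}$$
to within $1/n$, over $b\in\mathcal B$ and the values of $\kappa_p$ that occur in $\mathcal E$. Define $\widetilde f=f_{\widetilde b}$.

**Theorem 3** *Let $d=w=2$, let $p\ge4$ be even, and let $\alpha>0$. There is $K_0(p,\alpha)$ such that, for each $K\ge K_0$, there are $c,C>0$ with*
$$\frac{c\,n^{-1/(2p)}}{(\log n)^{9/2}}\le\inf_{\bar f}\sup_{\mathcal B\times\mathcal E}E\|\bar f-f\|_\infty\le\sup_{\mathcal B\times\mathcal E}E\|\widetilde f-f\|_\infty\le C(\log n)^{4K+6}\,n^{-1/(2p)}$$
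*for all large $n$. The infimum is over all estimators. The lower bound also holds for $L_2$ loss, with a known mean and one known innovation law in $\mathcal E$. If $\mathcal E$ is replaced by the Gaussian law, the minimax risk over $\mathcal B$ is bounded away from zero.*

The narrowness of the sample is the cause of the slow rate. On a square sample, the Fourier sum of the unbiased sample covariances over $|l_1|,|l_2|\le2L$ has risk $O(L^2n^{-1/2})$ on the same class, by Lemma 1 and (7) below.

The exponent has a simple explanation. A distant row of size $\rho$ can change $f$ by order $\rho$, through its product with the central rows. On the strip it meets only its neighbours. Its second order effect can be cancelled, and what remains can be as small as $\rho^p$. This is undetectable when $\rho^p\ll n^{-1/2}$.

## APPENDIX

Constants $c,C$ may change from line to line. In the proof of Theorem 3 they depend only on $p,\alpha,K$.

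### Part 1. Lemmas

**Lemma 1** *Let $\Psi_s$, $s\in\mathbb Z^d$, be square integrable functions of the innovations. Suppose that resampling $\varepsilon_j$ changes $\Psi_s$ by at most $a_{s-j}$ in $L_2$. Then an average of $T$ distinct $\Psi_s$ has variance at most $\|a\|_1^2/T$.*

**Proof.** Resampling $\varepsilon_j$ changes the average by at most $\omega_j=T^{-1}\sum_sa_{s-j}$. By the Efron–Stein inequality, the variance is at most $\sum_j\omega_j^2\le(\sup_j\omega_j)\sum_j\omega_j\le\|a\|_1^2/T$. ■

The next lemma combines two classical devices: the power sums of Marcinkiewicz (1939), and the fact that a heavy-tailed sum is large because of one term (cf. Davis and Resnick, 1985). I use Cramér's theorem, that independent summands of a Gaussian variable are Gaussian. I also use Marcinkiewicz's theorem, that a non-Gaussian law with all moments has infinitely many nonzero cumulants.

**Lemma 2** *Let $(v_j)$ and $(v'_j)$ be nonempty countable families of nonzero vectors in a separable Hilbert space, with summable norms. Let $(\varepsilon_j)$ and $(\varepsilon'_j)$ each be i.i.d. with mean zero and variance one, with $\varepsilon_j$ non-Gaussian. If $Y=\sum v_j\varepsilon_j$ and $\sum v'_j\varepsilon'_j$ have the same law, then every $v'_j$ is a multiple of some $v_i$.*

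**Proof.** Subtract independent copies and rescale, so that both innovation laws are symmetric. By Cramér's theorem, $\varepsilon$ remains non-Gaussian. By the Minkowski and conditional Jensen inequalities, $\varepsilon$, $\|Y\|$ and $\varepsilon'$ have finite moments of the same orders.

*Case 1: all moments are finite.* Put $a_h=\langle v_1,v_h\rangle$ and $a'_h=\langle v_1,v'_h\rangle$. For every $u$ and $q$,
$$\kappa_q\sum_j\langle u,v_j\rangle^q=\kappa'_q\sum_j\langle u,v'_j\rangle^q .$$
Combine this with the same identity at $u=v_1$. For the infinitely many even $q$ with $\kappa_q\neq0$, we get
$$\sum_{j,h}\big(a'_h\langle u,v_j\rangle\big)^q=\sum_{j,h}\big(a_h\langle u,v'_j\rangle\big)^q .$$
Letting $q\to\infty$ identifies the largest modulus on each side and its multiplicity. Removing these terms and repeating shows that the two families have the same nonzero moduli.

Fix $j$. It follows that every $u$ is orthogonal to $v'_j$ or to one of the vectors $a_1v'_j\pm a'_hv_i$. By Baire's theorem, one of these countably many vectors is zero. Since $a_1v'_j\ne0$, the claim follows.

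*Case 2: $E|\varepsilon|^q<\infty=E|\varepsilon|^{q+1}$ for an integer $q\ge2$.* Let $G_R(s)=s^q\min(s,R)$. For an even Lipschitz function $\varphi$ on the unit sphere, put $\Phi(x)=\varphi(x/\|x\|)G_R(\|x\|)$. Uniformly in $R$, this function vanishes at zero and has Lipschitz constant at most $Cs^q$ on the ball of radius $s$. Hence
$$|\Phi(x+y)-\Phi(x)-\Phi(y)|\le C\big(\|x\|^q\|y\|+\|x\|\,\|y\|^q\big).$$
Apply this to each partial sum of $Y$ and the next term. By independence and summability,
$$E\Phi(Y)=\sum_j\varphi(v_j/\|v_j\|)\,EG_R(\|v_j\||\varepsilon|)+O(1)$$
uniformly in $R$.

Now $EG_R(|\varepsilon|)\to\infty$, and the ratio $EG_R(\|v_j\||\varepsilon|)/EG_R(|\varepsilon|)$ lies between $\|v_j\|^q$ and $\|v_j\|^{q+1}$. Along a sequence $R\to\infty$ that does not depend on $\varphi$, we therefore have
$$\frac{E\Phi(Y)}{EG_R(\|Y\|)}\to\sum_j\pi_j\,\varphi(v_j/\|v_j\|),\qquad\pi_j>0,\quad\sum_j\pi_j=1 .$$
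Along a subsequence the same holds for the primed family. The two resulting symmetric atomic measures on the sphere agree on Lipschitz functions, so they have the same atoms. ■

**Lemma 3** *Let $w\ge2$ and let $\beta$ satisfy B.2. If every nonzero patch of $b\in\ell^1$ is a multiple of a patch of $\beta$, then $b$ is a sum of multiples of translates of $\beta$ with disjoint supports.*

**Proof.** Consider the translates of $\Sigma$ on which $\beta$ is not identically zero. Join two of them if they differ by some $e_i$, $i\ge2$, and $\beta$ is not identically zero on their intersection. This intersection is a translate of $\Sigma_i$. The strips containing a given nonzero row form a connected set, and two adjacent rows lie in a common strip. So the graph is connected, by B.2(i).

Suppose $b_{x+a}=c\beta_x$, $c\ne0$, on one of these strips. On a neighbouring strip, $b_{\cdot+a}$ is nonzero, so there $b_{x+a}=c'\beta_{x+u}$ for some $c',u$. Applying B.2(ii) on the intersection gives $u=0$ and $c'=c$. The identity thus extends to every strip in the graph.

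Consequently, each point of the support of $b$ lies in the support of a scaled translate of $\beta$ that agrees with $b$ on every strip meeting that support. If two such translates share a support point $x$, they agree on $x+\Sigma_2$. They are then equal, by B.2(ii). ■

The constant in the next lemma does not depend on the number of components or on the ratios of their weights. This is what yields the sharp exponent.

**Lemma 4** *Let $p\ge4$ be even. Let $(x_j)$ and $(y_j)$ be countable families of unit vectors in a Hilbert space, each satisfying (3), and let $a_j,b_j$ be bounded positive weights. Suppose that*
$$D(u,z)=\sum_ja_j\langle u,x_j\rangle^{p-1}\langle z,x_j\rangle-\sum_jb_j\langle u,y_j\rangle^{p-1}\langle z,y_j\rangle$$
*satisfies $|D(u,z)|\le\nu$ for all unit $u,z$. Put $C_p=4(2p)^{12}$. Then, whenever $a_i>C_p\nu$, there are $j$ and a sign with $\|a_ix_i\mp b_jy_j\|\le C_p\nu$.*

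**Proof.** Let $\delta=(2p)^{-6}$. Pair $x_i$ with $y_j$ if $\|x_i\mp y_j\|\le\delta$ for some sign. Then $|\langle x_i,y_j\rangle|^k\ge1-k\delta^2/2$, so by (3) each vector has at most one partner. Change signs and labels so that partners share an index and $\|x_j-y_j\|\le\delta$, while each unpaired vector has an index of its own.

Let $\Delta_j=\|a_jx_j-b_jy_j\|$ for a pair, and let $\Delta_j$ be the weight for an unpaired vector. It suffices to prove that $\Delta=\sup_j\Delta_j\le4\nu/\delta^2$, and we may assume $\Delta>0$. For a pair, $\Delta_j^2=(a_j-b_j)^2+a_jb_j\|x_j-y_j\|^2$, so
$$|a_j-b_j|\le\Delta_j,\qquad\min(a_j,b_j)\,\|x_j-y_j\|\le\Delta_j.\tag{5}$$
Let $M_j$ be the largest modulus of an inner product of $u$ with a vector of index $j$. Define $Z_j$ likewise with $z$. By (5), the contribution $D_j$ of any index $j$ to $D(u,z)$ satisfies
$$|D_j|\le\Delta\big(2M_j^{p-1}+(p-1)M_j^{p-2}Z_j\big).\tag{6}$$
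Choose $i$ with $\Delta_i\ge(1-\eta)\Delta$.

*Case 1: $i$ is unpaired.* By symmetry, let its vector be $x_i$. Take $u=z=x_i$, and put $s_j=|\langle x_i,x_j\rangle|$ and $t_j=|\langle x_i,y_j\rangle|$. By (3), $\sum_{j\ne i}s_j^k\le\eta$.

For a pair, $t_j^k\le s_j^k+k\delta\le p\delta$. Since $p-1\ge6k/5$, this gives $t_j^{p-1}\le t_j^k/(2p)$. So by (6),
$$|D_j|\le\Delta\big(\tfrac58t_j^k+(p+1)s_j^k\big).$$
An unpaired $y_j$ has $t_j\le1-\delta^2/2$, so $|D_j|\le\Delta(1-\delta^2/2)t_j^k$. An unpaired $x_j$ has $D_j\ge0$. Summing,
$$\nu\ge\Delta\big[(1-\eta)-(1-\delta^2/2)(1+\eta)-(p+1)\eta\big]\ge\Delta\delta^2/4,$$
because $\eta=\delta^2/(4p^2)$.

*Case 2: $i$ is paired.* By symmetry, let $a_i\ge b_i$. Take $u=x_i$ and $z=(a_ix_i-b_iy_i)/\Delta_i$. By (5),
$$D_i\ge\Delta_i-b_i\big(1-\langle x_i,y_i\rangle^{p-1}\big)\ge(1-p\delta)\Delta_i .$$
By (3), $\sum_{j\ne i}M_j^k\le2\eta+k\delta^2/2\le\delta$ and $\sum_jZ_j^k\le3$. Since $p-1\ge k\ge5/2$, Hölder's inequality in (6) gives
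$$\sum_{j\ne i}|D_j|\le\Delta\big(2\delta+2(p-1)\delta^{1/2}\big)\le\Delta/(2p)^2 .$$
Hence $\nu\ge\Delta/2$. ■

**Lemma 5** *Let $A$ be a positive integer and $m_r=(A+r)^9$. Let $h^0$ be the unit mass at $0\in\mathbb Z$. For $r\ge1$, let $h^r_t=\pm(2m_r+1)^{-1/2}$ for $|t|\le m_r$, with independent fair signs, and $h^r_t=0$ otherwise. Put $h^{-r}_t=(-1)^rh^r_{-t}$. With probability tending to one as $A\to\infty$, every filter whose rows are nonzero multiples of the $h^r$ satisfies B.4.*

**Proof.** Put $g_{rs}(u)=\langle h^r,h^s_{\cdot+u}\rangle-1(r=s,u=0)$, so that $g_{00}=0$. For the other pairs, let $m=m_{\max(|r|,|s|)}$.

If $|r|\ne|s|$, condition on the shorter row and use Hoeffding's inequality. If $|r|=|s|$, use the bounded differences inequality: each sign changes $g_{rs}(u)$ by at most $4/(2m+1)$, and its mean has modulus at most $1/(2m+1)$. In both cases,
$$\Pr\{|g_{rs}(u)|>m^{-1/2}\log m\}\le2e^{-c\log^2m}.$$
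By the Salem–Zygmund inequality, the Fourier transform of $h^r$ has supremum norm above $\log m_r$ with probability at most $Cm_re^{-c\log^2m_r}$. Each $g_{rs}$ has $O(m)$ possible nonzero entries. So, with probability tending to one, none of these events occurs. This gives B.4(i).

For (3), I use an interpolation argument like that of Tomas (1975). Convolution with $g_{rs}$ has norm at most $m^{-1/2}\log m$ from $\ell^1$ to $\ell^\infty$, and at most $2\log^2m$ on $\ell^2$. By the Riesz–Thorin theorem, its norm from $\ell^{5/3}$ to $\ell^{5/2}$ is at most $Cm^{-1/10}\log^2m$.

Let $G$ be the Gram matrix of the normalized patches. The $(r,s)$ block of $G-I$ is a combination of the convolutions with $g_{rs}$ and $g_{r+1,s+1}$, with coefficients of modulus at most one. Hölder's inequality over the blocks gives
$$\|G-I\|_{5/3\to5/2}^{5/2}\le C\sum_{q\ge1}q\,(A+q)^{-9/4}\log^5(A+q)\to0 .$$
Thus $\|\sum c_jx_j\|_2^2\le(1+o(1))\|c\|_{5/3}^2$. By duality, $\sum_j|\langle u,x_j\rangle|^{5/2}\le1+o(1)$ for all unit $u$. Since $k\ge5/2$, (3) follows. ■

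### Part 2. Main Proofs

**Proof of Theorem 1**

By Lemma 1, $\widehat\phi(u)$ has variance at most $C\|u\|_1^2/n$. By Chebyshev's inequality and the ergodic theorem, with probability tending to one the true field satisfies (2) and the sample fourth moment is at most $2EX_0^4$.

It therefore suffices to prove the following deterministic claim. Let $Y^{(n)}$ be fields satisfying B.1, with filters $b_n$ and bounded fourth moments. Suppose that $\limsup\|b_n\|_1\le\|\beta\|_1$, and that their characteristic functions converge to that of $X$ at every finitely supported rational array on $\Sigma$. Then, along a subsequence, signed translates of $b_n$ converge to $\beta$ in $\ell^1$.

The moment bound gives tightness and uniform integrability. So the finite dimensional laws on $\Sigma$ converge, the means tend to $\mu$, and $\|b_n\|_2\to\|\beta\|_2$. Also $\|b_n\|_\infty\ge\|b_n\|_2^2/\|b_n\|_1\ge c$. By the conditional Jensen inequality, the innovations of $Y^{(n)}$ then have bounded fourth moments. Along a subsequence, their laws converge to a law $F$ with mean zero and variance one.

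The filter may split into pieces that drift apart, so I argue as in concentration compactness (Lions, 1984). List its coefficients in decreasing modulus, at distinct sites $z_{n,1},z_{n,2},\dots$, padding with zeros if needed. Then $|b_n(z_{n,i})|\le C/i$. Pass to a subsequence along which each $b_n(z_{n,i})$ converges, and each difference $z_{n,i}-z_{n,i'}$ is eventually constant or tends to infinity.

Group together the indices whose differences are eventually constant. Each group $h$ defines a filter $b^{(h)}$, by placing the limiting values at the limiting relative positions. Fatou's lemma and dominated convergence give
$$\sum_h\|b^{(h)}\|_1\le\|\beta\|_1,\qquad\sum_h\|b^{(h)}\|_2^2=\|\beta\|_2^2 .$$
Keeping only the first $I$ coefficients changes each $Y^{(n)}_t$ by $O(I^{-1/2})$ in $L_2$. For fixed $I$ and a finite set of sites, different groups eventually involve disjoint innovations. Letting $n\to\infty$ and then $I\to\infty$ shows that
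$$\sum_jv_j(\beta)\varepsilon_j\quad\text{and}\quad\sum_{h,j}v_j(b^{(h)})\varepsilon'_{h,j}$$
have the same law, where the $\varepsilon'_{h,j}$ are i.i.d. with law $F$.

Use the Hilbert norm $\|x\|^2=\sum_{t\in\Sigma}4^{-|t_1|}x_t^2$, for which $\sum_j\|v_j(b)\|\le3w^{d-1}\|b\|_1$. By Lemmas 2 and 3, each $b^{(h)}$ is a disjointly supported sum of multiples of translates of $\beta$. The multipliers $c_l$ from all groups satisfy
$$\sum_l|c_l|\le1,\qquad\sum_lc_l^2=1 .$$
So exactly one is nonzero, and it equals $\pm1$. Signed translates of $b_n$ therefore converge pointwise to $\beta$ on its support. Since $\limsup\|b_n\|_1\le\|\beta\|_1$, they converge in $\ell^1$.

Finally, $f_b$ is unchanged by signs and translations, and $\|f_b-f_\beta\|_\infty\le(\|b\|_1+\|\beta\|_1)\|b-\beta\|_1$. ■

**Proof of Theorem 2**

1. There are $i\ge2$ and $l$ with $l_i\ne0$ and $\gamma_l\ne0$. The shear $St=t+t_ie_1$ fixes $\Sigma$ pointwise. The field $X_{St}$ has filter $\beta_{Sj}$, whose rows are translates of those of $\beta$, and covariances $\gamma_{Sl}$. If the two spectral densities were equal, $\gamma$ would be a nonzero constant on the infinite orbit of $l$. This contradicts summability.

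2. Put $z=e^{-i\lambda_2}$ and $a=\frac12\cos\lambda_1$. Take the transfer functions
$$B=\frac{z-a}{1-az}=-a+(1-a^2)\sum_{r\ge1}a^{r-1}z^r,\qquad B'=\frac{1+z^w}{\sqrt2}\,B .$$
Their coefficients are real and summable, with $|B|^2=1$ and $|B'|^2=1+\cos w\lambda_2$. In both, the coefficient of $z^r$, $r\ge0$, is a cosine polynomial of exact degree $r+1$. The nonzero rows are thus connected and have supports of different diameters, so B.2 holds. Both fields have identity covariance on $\Sigma$.

3. The fields $\varepsilon_t+\varepsilon_{t-we_2}$ and $\varepsilon_t+\varepsilon_{t-(w+1)e_2}$ are both i.i.d. on $\Sigma$, with the same marginal law. ■

**Proof of Theorem 3: upper bound**

*Step 1: the fitted cumulants.* The estimator is unaffected by $\mu$, so take $\mu=0$. Let $Q=[-L,L]^2$. Summing B.3 separately over $|r|\le\log^2n$ and $|r|>\log^2n$ gives, uniformly on $\mathcal B$,
$$\|\beta\|_1\le C,\qquad\sum_{j\notin Q}|\beta_j|\le C/n.\tag{7}$$
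If two sites are more than $2L$ apart horizontally, no translate of $Q$ contains both. So the cumulants that were estimated by zero have total $\|\cdot\|_*$ norm at most $C/n$.

The other $O(L^{p-1})$ entries, and $\widehat\gamma_0$, are fixed polynomials in sample moments of order at most $p$. By Hölder's inequality and Lemma 1, each sample moment has variance at most $C/n$. Let $S$ be the sum of their absolute errors, counted once for each entry in which they occur. Then $ES\le CL^{p-1}n^{-1/2}$. Put
$$\nu=\|\mathcal C_{\widetilde\kappa,\widetilde b}-\mathcal C_{\kappa,\beta}\|_*+\big|\|\widetilde b\|_2^2-\|\beta\|_2^2\big|+1/n,\qquad\tau=\nu^{1/p}.$$
By (4), $\nu\le C(S+1/n)$ when $S\le1$. I shall prove that
$$\|\widetilde f-f\|_\infty\le CL\tau.\tag{8}$$
The loss is bounded, so (8) implies that it is always at most $CL(S+1/n)^{1/p}$. Jensen's inequality then bounds the risk by $CL^2n^{-1/(2p)}$, as required. In proving (8), we may assume that $\tau$ is below a small constant.

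*Step 2: matching patches.* The entry with $t^1=\dots=t^p$ is $\kappa\sum_j\beta_j^p$, and its modulus is bounded below on the class. So $\widetilde\kappa$ and $\kappa$ have the same sign. Put $\theta=|\kappa|^{1/p}\beta$ and $\theta'=|\widetilde\kappa|^{1/p}\widetilde b$.

For unit vectors $u_i\in\ell^2(\Sigma)$, Hölder's inequality gives $\sum_s\prod_i|u_i(t^i+se_1)|\le1$. Hence $\|\cdot\|_*$ bounds the norm of the associated multilinear form. Lemma 4 therefore applies to the normalized patches of $\theta$ and $\theta'$, with weights $\|v_j\|_2^p$.

By B.3, $\|v_{(0,r)}(\theta)\|_2$ lies between $c\rho_r$ and $C\rho_r$. Fix a large constant $H$, and let $R\ge0$ be the largest integer with $\rho_R\ge H\tau$. By Lemma 4 and (5), for each $|r|\le R$ there are a sign $\varsigma_r$ and a site $(u_r,s_r)$ with
$$\|v_{(0,r)}(\theta)-\varsigma_rv_{(u_r,s_r)}(\theta')\|_2\le C\rho_r(\tau/\rho_r)^p\le CH^{-p}\rho_r.\tag{9}$$
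Here $C$ does not depend on $H$.

*Step 3: assembly.* Let $-R\le r<R$. By (9), row $r+1$ of $\theta$ is within relative distance $CH^{-p}$ of both
$$\varsigma_r(\theta')^{s_r+1}_{\cdot+u_r}\quad\text{and}\quad\varsigma_{r+1}(\theta')^{s_{r+1}}_{\cdot+u_{r+1}}.$$
For large $H$ these two vectors have correlation above $1/2$. So B.4(i) forces $s_{r+1}=s_r+1$, $u_{r+1}=u_r$ and $\varsigma_{r+1}=\varsigma_r$.

Thus the single filter $\theta''=\varsigma_0\theta'_{\cdot+(u_0,s_0)}$ matches all these rows. The errors in (9) form geometric series, with sum at most $C\tau$. Comparing the norms of row zero gives $|s_0|\le C$, by B.3. So the rows $|r|>R$ of both filters also have total norm at most $C\tau$. Hence $\|\theta-\theta''\|_2\le C\tau$.

The norms $\|\beta\|_2$ and $\|\widetilde b\|_2$ differ by at most $C\nu$. Rescaling, the corresponding signed translate $b''$ of $\widetilde b$ satisfies $\|\beta-b''\|_2\le C\tau$. By (7), both filters have mass at most $C/n$ outside a union of two translates of $Q$. The Cauchy–Schwarz inequality gives $\|\beta-b''\|_1\le CL\tau$, which proves (8). ■

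**Proof of Theorem 3: lower bounds**

*Step 1: two filters.* Fix $A$ and a realization for which the conclusion of Lemma 5 holds. Put $\beta^r=\rho_rh^r$ for $r\ne0$, and $B_1=\sum_{r\ne0}\|\beta^r\|_1$. Put $\beta^0=A_0h^0$, where $A_0\ge B_1+1$ is a large constant. For odd $R\ge1$, obtain $\beta'$ by changing the sign of every row with $|r|>R$. Both filters belong to $\mathcal B$ when $K\ge K_0$, with $K_0$ independent of $R$.

They have the same covariances on $\Sigma$. This is clear at the lags $(u,0)$. In
$$\gamma_{(u,1)}=\sum_r\sum_t\beta_{(t,r)}\beta_{(t+u,r+1)},$$
only the terms $r=R$ and $r=-R-1$ change sign. These two terms cancel each other, because $\beta_{(-t,-r)}=(-1)^r\beta_{(t,r)}$. Also, the transfer function has modulus at least $A_0-B_1\ge1$. So the common covariance matrix $\Gamma$ of the sample satisfies $\Gamma\ge I$.

*Step 2: separation.* Let $\beta^{\rm in}$ and $\beta^{\rm out}$ be the parts of $\beta$ with $1\le|r|\le R$ and $|r|>R$. Then
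$$\gamma_l-\gamma'_l=2A_0(\beta^{\rm out}_l+\beta^{\rm out}_{-l})+2\sum_j\big(\beta^{\rm in}_j\beta^{\rm out}_{j+l}+\beta^{\rm out}_j\beta^{\rm in}_{j+l}\big).$$
Since $R+1$ is even, the first term has $\ell^2$ norm at least $4A_0\rho_{R+1}$. The second has norm at most $4B_1\|\beta^{\rm out}\|_2\le C_\alpha B_1\rho_{R+1}$. Choose $A_0$ large in terms of $\alpha$ and $B_1$. Parseval's identity then gives
$$2\pi\|f_\beta-f_{\beta'}\|_\infty\ge\|f_\beta-f_{\beta'}\|_{L_2}\ge c\rho_R.\tag{10}$$
With Gaussian innovations the two samples have the same law. Taking $R=1$ proves the last assertion of the theorem.

*Step 3: the innovation law.* I use moment matching with a Hermite expansion, as in Cai and Low (2011). Let $\zeta$ have the Gauss–Hermite quadrature law with $p/2$ nodes; for $p=4$ this is a fair sign. It is bounded and symmetric. Its moments agree with the standard normal ones up to order $p-1$, but not at order $p$. With $g$ an independent standard normal variable, take
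$$\varepsilon=(\zeta+g)/\sqrt2,\qquad\mu=0 .$$
This law belongs to $\mathcal E$ if $K_0$ is large enough.

Let $H_q$ be the orthonormal Hermite polynomials. They satisfy Cramér's bound $|H_q(x)|\le Ce^{x^2/4}$. For $0<\sigma\le1/2$, Mehler's formula gives
$$\chi^2\big(\sigma\zeta+g\,\big\|\,N(0,1+\sigma^2)\big)=\sum_{q\ge p}\Big(\frac{\sigma^2}{1+\sigma^2}\Big)^q\big(EH_q(\zeta)\big)^2\le C\sigma^{2p}.\tag{11}$$

*Step 4: the samples are close in law.* Let $\bar v_j$ be the restriction of a patch to $N$. Let $J$ be the set of $j=(u,r)$ with $r\in\{R,-R-1\}$ and $\bar v_j\ne0$. This set is the same for both filters, and $|J|\le n+Cm_{R+1}$.

Outside $J$, the restricted patches of the two filters agree up to sign. Since $\Gamma$ is common to both filters, so is $V=\sum_{j\in J}\bar v_j\bar v_j^{\top}$. Each row involved has $\ell^1$ norm at most $(3m_{R+1})^{1/2}\rho_R$. By Young's inequality,
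$$V\le\sigma^2I,\qquad\sigma^2=24\,m_{R+1}\rho_R^2 .$$
Hence $\Gamma-V/\sigma^2$ is a covariance matrix. Let $Z$ be a centred Gaussian vector with this covariance. For either filter, with all variables independent,
$$\sqrt2\,(X_t)_{t\in N}\ \overset{d}{=}\ Z+\sum_{j\notin J}\bar v_j\zeta_j+\sigma^{-1}\sum_{j\in J}\bar v_j(\sigma\zeta_j+g_j).$$
The first two terms have the same law for both filters, since $\zeta$ is symmetric. Replace each $\sigma\zeta_j+g_j$, $j\in J$, by a $N(0,1+\sigma^2)$ variable. The third term then also has the same law for both filters, since it depends only on $V$. By (11), when $\sigma\le1/2$, the total variation distance between the two original sample laws is at most
$$\big((1+C\sigma^{2p})^{|J|}-1\big)^{1/2}.$$

Let $R$ be the smallest odd positive integer with $\sigma^{2p}\le c_0/n$, for a small constant $c_0$. Then $R=O(\log n)$, so for large $n$ we have $|J|\le2n$ and the distance is at most $1/2$. The minimality of $R$ gives
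$$\rho_R\ge c\,n^{-1/(2p)}(\log n)^{-9/2}.$$
Le Cam's two-point inequality and (10) give the lower bound for both losses. ■
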